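# Optimality of the Discrete $L^2$ Projection with Random Evaluations below the Quadratic Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unweighted polynomial least squares on $[-1,1]^d$, with $d$ fixed, from $m$ independent points whose density is bounded above and away from zero. The projection is called optimal if its $L^2$ error is bounded by a constant times the best $L^\infty$ error. For tensor product and total degree spaces of large degree $w$, we prove that optimality with failure probability $\alpha\le1/2$ holds once $m$ is of order
$$(w/\log w)^{2d}\big((\log w)^d+\log(1/\alpha)\big),$$
with a constant tending to $2$. No recovery method using the same points achieves a smaller order. For fixed $\alpha$, this sample size is subquadratic in the dimension of the space. For the uniform density in one variable we also find the exact transition: it occurs at $m\sim w^2/\log w$ for least squares, and at half this size for the best possible method.

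**Keywords** Approximation theory · Discrete least squares · Random sampling · Sample complexity · Remez inequality

**Mathematical Subject Classification** 41A10 · 41A17 · 41A25 · 65D15

## 1 Introduction

Let $\phi$ be a continuous function of $d$ random parameters. In uncertainty quantification, a standard surrogate for $\phi$ is obtained by evaluating it at $m$ independent draws of the parameters and fitting a polynomial $\Pi\phi$ by least squares. Each evaluation may require the solution of a differential equation, so one wants the smallest $m$ for which the fit is about as accurate as the polynomial space allows.

Migliorati, Nobile, von Schwerin and Tempone [15, Theorem 3] considered one variable and a density $\rho$ bounded above and away from zero. For polynomials of degree $w$, they proved that with probability at least $1-\alpha$
$$\|\phi-\Pi\phi\|_{L^2_\rho}\le L\inf_{v\in\mathbb P_w}\|\phi-v\|_{L^\infty},\qquad L=1+\sqrt{\tfrac{3\rho_{\max}}{\rho_{\min}}\log\tfrac{m+1}{\alpha}},\tag{1}$$
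provided that $m/\log((m+1)/\alpha)\ge Cw^2$.

The matrix concentration argument of Cohen, Davenport and Leviatan [7], developed for several variables in [6], gives (1) with bounded $L$; see also [1, Theorem 3.2]. For tensor product and total degree spaces it requires $m\ge Cw^{2d}\log(w/\alpha)$. Far fewer points suffice if the sampling density may be changed [8], but here the density is prescribed.

The arguments in [6,7,15] bound $L$ through the smallest eigenvalue of the Gram matrix. For uniform univariate samples, Xu and Zhang [21] showed that keeping this eigenvalue away from zero requires quadratic sampling, up to logarithmic factors. Related results for deterministic nodes are in [2,9,18]. When the error is measured in $L^\infty$, every method needs at least $cw^{2d}$ uniform samples [3,13], and for $d=1$ this order is attained in [13].

These lower bounds do not concern (1) itself. The question of this work is therefore: how many points does (1) actually require?

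We answer it, up to constant factors, for tensor product and total degree spaces of large degree, in every fixed dimension and under the density assumption of [15] (Theorem 1). For fixed $\alpha$ the answer is $(w^2/\log w)^d$. This improves the sufficient condition above by a factor $(\log w)^{d+1}$ and lies below the quadratic rate. For the uniform density on an interval, we find the exact threshold and the growth of $L$ beyond it (Theorem 2).

The reason for the gain is that instability first appears in very small neighbourhoods of the corners. Bounded data excite the unstable polynomials only weakly, so the inverse Gram matrix may grow like a power of $w$ without affecting the $L^2$ error.

Section 2 fixes the notation and defines the optimality constants. Section 3 treats a general fixed dimension. Section 4 determines the exact thresholds in one variable, and Sect. 5 draws conclusions.

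## 2 Discrete $L^2$ Projection with Random Points

Let $\Gamma=[-1,1]^d$, with points $y=(y^1,\dots,y^d)$. Let $\mathbf Y=\{Y_1,\dots,Y_m\}$ be independent points with probability density $\rho$.

**Assumption 1** (*Quasi-uniform distribution*) The density satisfies $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$ on $\Gamma$.

For $\Omega\subset\Gamma$ we write $|\Omega|$ for its volume, $\rho(\Omega)$ for its probability, and
$$(f,g)_\Omega=\int_\Omega fg\rho\,dy,\qquad (f,g)_{\mathbf Y,\Omega}=\frac1m\sum_{Y_i\in\Omega}f(Y_i)g(Y_i).$$
The associated seminorms are $\|\cdot\|_\Omega$ and $\|\cdot\|_{\mathbf Y,\Omega}$. We omit $\Omega$ when it equals $\Gamma$. We also set $\|f\|_\infty=\sup_\Gamma|f|$ and $|f|_{\mathbf Y}=\max_i|f(Y_i)|$. A vector $b\in\mathbb R^m$ is regarded as a function on $\mathbf Y$.

### 2.1 Polynomial Spaces

For a finite nonempty set $\Lambda\subset\mathbb N_0^d$, let $\mathbb P_\Lambda=\operatorname{span}\{y^\nu:\nu\in\Lambda\}$. All index sets are downward closed: if $\nu\in\Lambda$ and $\nu'\le\nu$ componentwise, then $\nu'\in\Lambda$. The main examples are
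$$TP(w)=\{\nu:\max_q\nu^q\le w\},\qquad TD(w)=\{\nu:\textstyle\sum_q\nu^q\le w\}.$$
We abbreviate $V_k=\mathbb P_{TP(k)}$. Expansion in Legendre polynomials gives, on every box $Q\subset\Gamma$,
$$\sup_Q|p|\le(k+1)^d(\rho_{\min}|Q|)^{-1/2}\|p\|_Q,\qquad p\in V_k.\tag{2}$$
The discrete projection $\Pi\phi=\Pi^{\mathbf Y}_\Lambda\phi$ minimizes $\|\phi-v\|_{\mathbf Y}$ over $v\in\mathbb P_\Lambda$.

### 2.2 Optimality Constants

A *recovery method* is a map $\mathcal A:C(\Gamma)\to L^2_\rho$, possibly nonlinear and dependent on $\mathbf Y$, that uses $\phi$ only through its values on $\mathbf Y$. Its *optimality constant* is the least $L$ such that
$$\|\phi-\mathcal A\phi\|\le L\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_\infty\qquad\text{for all }\phi\in C(\Gamma),$$
and is infinite if there is no such $L$.

Let $L(m,\Lambda)$ be the constant of $\Pi$, taken to be infinite if the minimizer is not unique. Let $L^*(m,\Lambda)\le L(m,\Lambda)$ be the infimum of the constants of all methods. A probabilistic assertion about these quantities means that it holds on an event of the stated probability. Finally, put
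$$H(m,\Lambda)=\sup\{\|v\|:v\in\mathbb P_\Lambda,\ |v|_{\mathbf Y}\le1\}.$$

**Proposition 1** *We have $H-1\le L^*\le1+2H$. If $\Pi$ is uniquely defined, then*
$$2\le L\le1+\sup_{b\in[-1,1]^m}\|\Pi b\|.$$

*Proof* A method with finite constant reproduces $\mathbb P_\Lambda$. If $|v|_{\mathbf Y}\le1$, the function $\phi=\max(-1,\min(1,v))$ has the same data as $v$. Hence $\mathcal A\phi=v$, and $L^*\ge\|v\|-1$.

A minimizer $u\in\mathbb P_\Lambda$ of $|\phi-u|_{\mathbf Y}$ satisfies $|u-v|_{\mathbf Y}\le2\|\phi-v\|_\infty$ for all $v\in\mathbb P_\Lambda$. This gives $L^*\le1+2H$.

The upper bound for $L$ follows from $\phi-\Pi\phi=(\phi-v)-\Pi(\phi-v)$. For the lower bound, take $|\phi|\le1$ with $\phi=1$ on $\mathbf Y$ and $\phi=-1$ outside a set of arbitrarily small measure. Then $\Pi\phi=1$. □

## 3 Error Analysis in Any Fixed Dimension

We state the main result first and prove it in Sect. 3.4. Define
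$$m_*(w,\alpha)=\Big(\frac w{\log w}\Big)^{2d}\Big((\log w)^d+\log\frac1\alpha\Big).$$

**Theorem 1** *Under Assumption 1 there are positive constants $C,c,\gamma,w_0$, depending only on $d,\rho_{\min},\rho_{\max}$, such that the following holds for all $w\ge w_0$ and $\alpha\in(0,1/2]$.*

*(i) If $m\ge Cm_*(w,\alpha)$, then with probability at least $1-\alpha$,*
$$\|\phi-\Pi^{\mathbf Y}_\Lambda\phi\|_{L^2_\rho}\le(2+w^{-\gamma})\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_{L^\infty}$$
*simultaneously for all $\phi\in C(\Gamma)$ and all downward closed $\Lambda\subset TP(w)$.*

*(ii) If $m\le cm_*(w,\alpha)$, then with probability greater than $\alpha$ we have $L^*(m,\Lambda)\ge w$ for all $\Lambda\supset TD(w)$.*

The two statements match whenever $TD(w)\subset\Lambda\subset TP(w)$. By Proposition 1, the number $2$ in (i) cannot be lowered.

Throughout the proofs $w$ is sufficiently large, and
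$$\ell=\log w,\qquad\lambda=m(\ell/w)^{2d},\qquad\varepsilon=e^{-\ell^2/2}.$$
Thus $\varepsilon$ decays faster than any power of $1/w$. We write $X\preceq X'$ if $X\le\ell^CX'$, and $X\asymp X'$ if the ratio lies between two positive constants. Constants may depend on $d,\rho_{\min},\rho_{\max}$ and on parameters declared fixed, but never on $m,w,\alpha,\Lambda$. For $0\le\sigma\le1/2$ we use
$$\Delta(y)=\min_q\big(1-(y^q)^2\big),\qquad\|f\|_{(\sigma)}^2=\int_\Gamma f^2\Delta^{-\sigma}dy.$$

### 3.1 Useful Results on Chebyshev Partitions

Let $\mathcal T_M$ be the partition of $\Gamma$ into products of the intervals $I_j=[\cos(j\pi/M),\cos((j-1)\pi/M)]$, $1\le j\le M$. Cell boundaries have probability zero and are ignored. We have
$$|I_j|\asymp M^{-2}\big(1+M\sqrt{1-y^2}\big),\qquad y\in I_j.\tag{3}$$
These partitions are used with piecewise constant functions in [3,13]. We need higher local degrees.

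**Lemma 1** *There is $c_1=c_1(d)$ with the following property. For $v\in V_{w+1}$, $Q\in\mathcal T_M$, $k\ge0$ and $R\ge1$, some $p\in V_k$ satisfies*
$$\sup_Q|v-p|\le c_1R^{-k}e^{c_1Rw/M}\|v\|_\infty.$$

*Proof* Let $\cos\theta_0$ be the midpoint of $I_j$, and let $\theta\in\mathbb C$ with $h=|\operatorname{Im}\theta|$. Both numbers $|\sin((\theta\pm\theta_0)/2)|$ are at least $h/2$, and one is at least $\frac12\sin\theta_0$. Hence
$$|\cos\theta-\cos\theta_0|\ge\tfrac12h\max(h,\sin\theta_0).$$
By (3), the condition $|\cos\theta-\cos\theta_0|\le R|I_j|$ therefore forces $h\le CR/M$.

A univariate polynomial $f$ of degree at most $w+1$ satisfies Bernstein's bound $|f(\cos\theta)|\le e^{(w+1)h}\|f\|_\infty$. Apply it in each variable. It gives $|v|\le e^{CRw/M}\|v\|_\infty$ on the polydisc about the centre of $Q$ whose radii are $R$ times the side lengths.

By Cauchy's estimates, the Taylor term of index $\nu$ is at most $(2R)^{-|\nu|}e^{CRw/M}\|v\|_\infty$ on $Q$. Summing over $\nu\notin TP(k)$ proves the claim. □

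The next lemma controls polynomials near the corners. It combines a Remez inequality with the small-ball method, as in [14].

**Lemma 2** *Fix $\beta\in(0,1)$. There are $C_\beta,c_\beta>0$ such that, if $\lambda\ge C_\beta\ell^d$, then with probability at least $1-e^{-c_\beta\lambda}$*
$$\|v\|_\infty\le w^{d+\beta}\|v\|_{\mathbf Y}\qquad\text{for all }v\in V_w.\tag{4}$$

*Proof* Set
$$a=(8d)^d,\quad k=\Big\lceil\frac{\beta\ell}{2\log a}\Big\rceil,\quad R=2ae^{c_1},\quad M=\lceil Rw/k\rceil,\quad\kappa=\frac{\rho_{\min}}{4\rho_{\max}}.$$
Then $M\le w$, and (3) gives $m\rho(Q)\ge c\lambda$ for every $Q\in\mathcal T_M$. The number $N_Q$ of sample points in $Q$ is at least $m\rho(Q)/2$, except with probability at most $e^{-m\rho(Q)/8}$.

The sets $\{p>0\}$, $p\in V_k$, have Vapnik–Chervonenkis dimension at most $D=(k+1)^d\le C\ell^d$. Condition on $N_Q=N\ge D$. By the Vapnik–Chervonenkis inequality [11, Chaps. 12–13], their empirical frequencies in $Q$ all lie within $\kappa/2$ of their conditional probabilities, except with probability at most
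$$8(eN/D)^De^{-N\kappa^2/128}.$$
Take $C_\beta$ large and sum over the at most $w^d$ cells. With probability at least $1-e^{-c_\beta\lambda}$, both properties hold in every cell. We work on this event.

Let $v\in V_w$ with $\|v\|_\infty=1$, and let $Q$ contain a point where $|v|=1$. Lemma 1 gives $p\in V_k$ with
$$\sup_Q|v-p|\le c_1(2a)^{-k}\le a^{-k}/8.$$
In particular, $\sup_Q|p|\ge1/2$.

The Brudnyi–Ganzburg inequality [4] states that $\sup_Q|p|\le(4d|Q|/|E|)^n\sup_E|p|$ for polynomials of total degree at most $n$ and measurable $E\subset Q$. With $n=dk$, it shows that $|p|>a^{-k}/4$ on more than half the volume of $Q$.

One of the two sets $\{\pm p>a^{-k}/4\}$ thus has conditional probability at least $\kappa$. It contains at least $\kappa m\rho(Q)/4$ sample points of $Q$, and $|v|\ge a^{-k}/8$ at each of them. Consequently
$$\|v\|_{\mathbf Y}\ge c\rho(Q)^{1/2}a^{-k}\ge cw^{-d-\beta/2}.$$
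This implies (4). □

### 3.2 Relation Between the Continuous and Discrete Inner Products

We now use the partition $\mathcal T_w$ and the local degree $k=\lceil\ell^2\rceil$. Let $\mathcal W$ consist of the functions whose restriction to each cell belongs to $V_k$. By Lemma 1 with $R=e$, each $v\in V_{w+1}$ has an approximation $\hat v\in\mathcal W$ with
$$\|v-\hat v\|_\infty\le C\varepsilon^2\|v\|_\infty.\tag{5}$$
For $Q\in\mathcal T_w$ put
$$x_Q=\frac{\ell^{5d+2}}{w^d|Q|^{1/2}},\qquad\eta_Q=x_Q+x_Q^2.$$
Let $\Sigma$ be the event that
$$|(p,p')_{\mathbf Y,Q}-(p,p')_Q|\le\eta_Q\|p\|_Q\|p'\|_Q\qquad\text{for all }Q\in\mathcal T_w,\ p,p'\in V_k.\tag{6}$$

**Lemma 3** *If $\lambda\ge1$, then $\Pr(\Sigma)\ge1-e^{-\lambda}$.*

*Proof* Let $D=(k+1)^d\le C\ell^{2d}$, and take a basis $p_1,\dots,p_D$ of $V_k$ orthonormal for $(\cdot,\cdot)_Q$. By (2), both the modulus and the second moment of $(1_Qp_ip_j)(Y_1)$ are at most $K=D^2/(\rho_{\min}|Q|)$.

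For $u=\lambda\ell^2$ we have $Ku/m\le C\ell^{-4d-2}x_Q^2$. Bernstein's concentration inequality gives
$$|(p_i,p_j)_{\mathbf Y,Q}-\delta_{ij}|\le C\big(\sqrt{Ku/m}+Ku/m\big)\le\eta_Q/D,$$
except with probability at most $2e^{-u}$. These entrywise bounds imply (6). The total failure probability is at most $2w^dD^2e^{-\lambda\ell^2}\le e^{-\lambda}$. □

Call $Q$ *good* if $\eta_Q\le1/2$, and *bad* otherwise. Let $\Gamma_g$ and $\Gamma_b$ be the unions of the good and bad cells. These sets are deterministic. By (3), for $y\in Q$,
$$x_Q^2\asymp\ell^{10d+4}\prod_{q=1}^d\big(1+w\sqrt{1-(y^q)^2}\big)^{-1}.\tag{7}$$
In particular $x_Q\preceq1$, and
$$\eta_Q^2\preceq\big(1+w\sqrt{\Delta(y)}\big)^{-1}\le w^{-2\sigma}\Delta(y)^{-\sigma},\qquad y\in Q,\quad0\le\sigma\le\tfrac12.\tag{8}$$
On a bad cell, (7) forces $1-(y^q)^2\preceq w^{-2}$ for every $q$. Using also (6) for constants, we obtain
$$\rho(\Gamma_b)\preceq w^{-2d},\qquad\|1\|_{\mathbf Y,\Gamma_b}\preceq w^{-d}\quad\text{on }\Sigma.\tag{9}$$

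**Lemma 4** *On $\Sigma$ the following statements hold.*

*(a) Every $v\in V_{w+1}$ satisfies*
$$\|v\|_{\Gamma_g}\le\sqrt2\|v\|_{\mathbf Y}+\varepsilon\|v\|_\infty,\qquad\sup_{\Gamma_g}|v|\preceq|v|_{\mathbf Y}+\varepsilon\|v\|_\infty.$$

*(b) If $\Omega$ is a union of cells, $f\in\mathcal W\cup V_{w+1}$, $v\in V_{w+1}$ and $0\le\sigma\le1/2$, then*
$$|(f,v)_{\mathbf Y,\Omega}-(f,v)_\Omega|\preceq\|f\|_{(\sigma)}\big(w^{-\sigma}\|v\|_\Omega+\varepsilon\|v\|_\infty\big).$$

*(c) For each $b\in[-1,1]^m$ there is $\tilde b\in\mathcal W$, vanishing on $\Gamma_b$, such that $\|\tilde b\|_\infty\preceq1$, $\|\tilde b\|\le1+w^{-1/3}$, and*
$$|(b-\tilde b,v)_{\mathbf Y}|\preceq w^{-d}\|v\|_{\mathbf Y}+\varepsilon\|v\|_\infty\qquad\text{for all }v\in V_{w+1}.$$

*Proof* (a) On a good cell, (6) gives
$$\|\hat v\|_Q^2\le2\|\hat v\|_{\mathbf Y,Q}^2\le3\rho(Q)|\hat v|_{\mathbf Y}^2.$$
Sum the first inequality over the good cells, and combine the second with (2). Then use (5).

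(b) Put $\hat f=f$ if $f\in\mathcal W$. In both cases (2) and (3) give $\|f\|_\infty\preceq w^d\|f\|_{(\sigma)}$. Replacing $f,v$ by $\hat f,\hat v$ therefore costs at most $\varepsilon\|f\|_{(\sigma)}\|v\|_\infty$, and $\|\hat f\|_{(\sigma)}\le2\|f\|_{(\sigma)}$. By (6), (8) and the Cauchy–Schwarz inequality, the remaining difference is at most
$$\sum_{Q\subset\Omega}\eta_Q\|\hat f\|_Q\|\hat v\|_Q\preceq w^{-\sigma}\|\hat f\|_{(\sigma)}\|\hat v\|_\Omega.$$
Another use of (5) proves (b).

(c) On each good cell, let $\tilde b$ be the least-squares fit in $V_k$ to the data in that cell. Then
$$(1-\eta_Q)\|\tilde b\|_Q^2\le\|\tilde b\|_{\mathbf Y,Q}^2\le\|1\|_{\mathbf Y,Q}^2\le(1+\eta_Q)\rho(Q).$$
Together with (2), this gives $\|\tilde b\|_\infty\preceq1$. It also gives $\|\tilde b\|^2\le1+4\sum_Q\eta_Q\rho(Q)$, and the sum is $\preceq w^{-1/2}$ by (8).

The local normal equations yield $(b-\tilde b,\hat v)_{\mathbf Y,\Gamma_g}=0$ and $\|b-\tilde b\|_{\mathbf Y,\Gamma_g}\le1$. The good cells therefore contribute at most $\|v-\hat v\|_\infty$ to $|(b-\tilde b,v)_{\mathbf Y}|$. The bad cells contribute at most $\|1\|_{\mathbf Y,\Gamma_b}\|v\|_{\mathbf Y}$. Apply (5) and (9). □

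### 3.3 A Weighted Bound for the Continuous Projection

Let $P_\Lambda$ be the orthogonal projection of $L^2_\rho$ onto $\mathbb P_\Lambda$. We show that the projection of a bounded function cannot concentrate at the boundary. The perturbation argument for rough densities follows an idea used by Denisov [10], who traces it to Bernstein.

**Lemma 5** *There is $\sigma\in(0,1/2)$, depending only on $\rho_{\max}/\rho_{\min}$, such that*
$$\|P_\Lambda f\|_{(\sigma)}\le C\|f\|_\infty$$
*for every downward closed $\Lambda$ and bounded measurable $f$. If $\rho$ is constant, every fixed $\sigma\in(0,1/2)$ is admissible.*

*Proof* By Muckenhoupt's theorem [16], the Legendre partial sum operators are uniformly bounded on $L^2((1-y^2)^{-\sigma}dy)$ for $0\le\sigma<1/2$. Let $A_\sigma$ be the supremum of their norms. Since $A_0=1$, interpolation with change of measure [19] gives $A_\sigma\le A_{1/4}^{4\sigma}$ for $\sigma\le1/4$.

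Let $P$ be the projection onto $\mathbb P_\Lambda$ for Lebesgue measure. Fix $q$ and expand a function in Legendre polynomials of the other variables. Because $\Lambda$ is downward closed, $P$ acts on each coefficient as a partial sum operator in $y^q$, or as zero. By Parseval's identity, $P$ has norm at most $A_\sigma$ on $X_q=L^2(\Gamma,(1-(y^q)^2)^{-\sigma}dy)$. Since $\Delta^{-\sigma}\le\sum_q(1-(y^q)^2)^{-\sigma}$, this settles the case of constant $\rho$.

In general, put $h=1-\rho/\rho_{\max}$ and $u=P_\Lambda f$. The normal equations read $u=P(hu)+P((1-h)f)$. Thus
$$\|u\|_{X_q}\le A_\sigma(1-\rho_{\min}/\rho_{\max})\|u\|_{X_q}+A_\sigma\|f\|_{X_q}.$$
For small $\sigma>0$ the first coefficient is less than one. Absorb that term and sum over $q$. □

### 3.4 Proof of Theorem 1

*Proof of (i).* Take $\sigma$ from Lemma 5 and set $\beta=\sigma/4$. The hypothesis is $\lambda\ge C(\ell^d+\log(1/\alpha))$. For large $C$, Lemmas 2 and 3 show that (4) and $\Sigma$ hold together with probability at least $1-\alpha$. On this event all the projections are unique. By Lemma 4(a), (9) and (4),
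$$\|v\|\le\|v\|_{\Gamma_g}+\rho(\Gamma_b)^{1/2}\|v\|_\infty\preceq w^\beta\|v\|_{\mathbf Y},\qquad v\in V_w.\tag{10}$$

Given $\Lambda\subset TP(w)$ and $b\in[-1,1]^m$, put $u=P_\Lambda\tilde b$ and $r=\Pi b-u$. The discrete and continuous normal equations give
$$\|r\|_{\mathbf Y}^2=(b-\tilde b,r)_{\mathbf Y}+\big[(\tilde b-u,r)_{\mathbf Y}-(\tilde b-u,r)\big].$$
Both $\|\tilde b\|_{(\sigma)}$ and $\|u\|_{(\sigma)}$ are $\preceq1$, by Lemmas 4(c) and 5. Lemma 4(b,c), followed by (4) and (10), yields
$$\|r\|_{\mathbf Y}^2\preceq w^{-d}\|r\|_{\mathbf Y}+w^{-\sigma}\|r\|+\varepsilon\|r\|_\infty\preceq w^{\beta-\sigma}\|r\|_{\mathbf Y}.$$
Using (10) again, $\|r\|\preceq w^{2\beta-\sigma}=w^{-\sigma/2}$. Therefore
$$\|\Pi b\|\le\|\tilde b\|+\|r\|\le1+w^{-\sigma/3}.$$
Proposition 1 gives (i) with $\gamma=\sigma/3$.

*Proof of (ii).* Now let $k=\lceil(d+2)\ell\rceil$ and $n=\lfloor w/(2dk)\rfloor$. The Fejér polynomial
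$$F_n(\cos\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2\tag{11}$$
has degree $n-1$, maps $[-1,1]$ onto $[0,1]$, and satisfies $F_n(y)\le2/(n^2(1-y))$. Put $\delta=2e\,12^d/n^2$ and $\Omega=[1-\delta,1]^d$.

We have $\rho(\Omega)\le C(\ell/w)^{2d}\le1/2$. For small $c$, the hypothesis implies
$$m\rho(\Omega)\le\tfrac14\max\big(k^d,\log(1/\alpha)\big).$$
If the maximum is $k^d$, Markov's inequality shows that $\Omega$ contains fewer than $k^d$ sample points with probability at least $3/4$. Otherwise $\Omega$ contains none with probability at least $e^{-2m\rho(\Omega)}\ge\sqrt\alpha$. In both cases it contains fewer than $k^d$ points with probability greater than $\alpha$.

On this event, a dimension count gives $p\in V_{k-1}$ with $\max_{[0,1]^d}|p|=1$ such that
$$v(y)=p\big(F_n(y^1),\dots,F_n(y^d)\big)\prod_{q=1}^dF_n(y^q)^k$$
vanishes on $\mathbf Y\cap\Omega$. Its total degree is at most $2dkn\le w$.

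Chebyshev's growth inequality, applied in each variable, gives $\max_{[1/2,1]^d}|p|\ge6^{-dk}$. Hence $\|v\|_\infty\ge12^{-dk}$. Outside $\Omega$ we have $|v|\le e^{-k}12^{-dk}$, so $|v|_{\mathbf Y}\le w^{-d-2}\|v\|_\infty$. By (2), $H(m,\Lambda)\ge c'w^2\ge w+1$ for every $\Lambda\supset TD(w)$. Proposition 1 completes the proof. □

## 4 Error Analysis in One Dimension

In this section $d=1$ and $\rho=1/2$. We write $\mathbb P_w$, $P_w$, $L(m,w)$ and $L^*(m,w)$ for the objects associated with $\Lambda=\{0,\dots,w\}$.

**Theorem 2** *Let the points be uniform on $[-1,1]$, and let $w,m\to\infty$ with*
$$\frac{w^2}{m\log w}\longrightarrow\tau\in(0,\infty).$$

*(i) If $\tau<1$, then $L(m,w)\to2$ in probability. If $\tau\ge1$, then*
$$\frac{\log L(m,w)}{\log w}\longrightarrow\frac{\tau-1}2\quad\text{in probability}.$$

*(ii) If $\tau<2$, then $L^*(m,w)\le4$ with probability tending to one. If $\tau>2$, then*
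$$\frac{\log L^*(m,w)}{\log w}\longrightarrow\frac{\tau-2}2\quad\text{in probability}.$$

**Corollary 1** *For uniform points on $[-1,1]$, fix $\tau\in(0,1)$ and take $w=\lfloor\sqrt{(\tau/2)m\log m}\rfloor$. If $\phi$ is bounded and analytic inside the Bernstein ellipse of parameter $R>1$, then with probability tending to one*
$$\|\phi-\Pi\phi\|_{L^2_\rho}\le C_{\phi,R}\,R^{-\sqrt{(\tau/2)m\log m}}.$$

This follows from (i), because the best uniform error is $O(R^{-w})$. Under the same fixed analyticity assumption, quadratic sampling gives only an exponent of order $\sqrt m$.

We prove Theorem 2 in Sect. 4.3. Below, $\tau$ is fixed, "w.h.p." means with probability tending to one, and
$$t=w^2/m=(\tau+o(1))\ell.$$
Since $\lambda\to\infty$, the event $\Sigma$ holds w.h.p. The cell lengths increase towards the origin, so (7) shows that
$$\Gamma_g=J=[-s,s],\qquad1-s\asymp\ell^{28}w^{-2}.$$

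### 4.1 Polynomials Bounded on the Sample

Consider an interval $[a_-,a_+]\subset[-1,1]$ with $0<1-a_+\preceq w^{-2}$ and $1+a_-\preceq w^{-2}$. Define
$$\zeta=\sqrt{\frac{y-a_+}{y-a_-}},\qquad\Phi=\frac{1+\zeta}{1-\zeta},\qquad z=\frac{w\zeta}t,\qquad A=z(1),\qquad\xi=A^2-z^2.$$
The variable $z$ maps the complement of the interval in the Riemann sphere onto the right half-plane. The variable $\Phi$ maps it onto the exterior of the unit disc, and $y$ is an affine function of $\Phi+\Phi^{-1}$.

On $[a_+,1]$ we have $\zeta\preceq1/w$ and $|d\xi/dy|=(1+o(1))w^2/(2t^2)$. Thus, uniformly there,
$$w\log\Phi=2tz+o(1),\tag{12}$$
and the expected number of sample points per unit length of $\xi\in[0,A^2]$ is $(1+o(1))t$. For $\xi,\xi'\in[0,A^2]$ with corresponding values $z,z'\ge0$, put
$$g(\xi,\xi')=\log\Big|\frac{z+z'}{z-z'}\Big|\le\log\frac{4A^2}{|\xi-\xi'|}.\tag{13}$$

**Lemma 6** *W.h.p. there is $v\in\mathbb P_w$ with $|v|_{\mathbf Y}\le1$ and $|v(1)|\ge w^{\tau/2-o(1)}$.*

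*Proof* Take $a_-=-1$ and $a_+=1-t^2/(2w^2)$, so that $A=1/2$. Let $B=\prod_j(z-z_j)/(z+z_j)$, where the product runs over the sample points in $(a_+,1]$.

At $y=1$ we have $-\log|B|=\sum_jg(0,\xi_j)$. This sum has variance $O(t)$ and mean
$$(1+o(1))\,t\int_0^A2z\log\frac{A+z}{A-z}\,dz=(1+o(1))\,2A^2t=\frac t2+o(t).$$
By Chebyshev's inequality and (12), w.h.p. $|\Phi^wB|\ge e^{t/2-o(t)}$ at $y=1$.

We take the Faber polynomial part of $\Phi^wB$. In the variable $\omega=1/\Phi$, the function $B=\sum_{j\ge0}c_j\omega^j$ is a finite Blaschke product with real coefficients. Set
$$v=c_w+\sum_{j=1}^wc_{w-j}(\omega^j+\omega^{-j})\in\mathbb P_w.$$
Then
$$v-\Phi^wB=\sum_{j=1}^wc_{w-j}\omega^j-\sum_{j>w}c_j\omega^{j-w}.$$
Fourier partial sums of order at most $w$ of a function bounded by one are $O(\ell)$. Both sums are therefore $O(\ell)$ on $|\omega|=1$, and hence on $|\omega|\le1$.

At every sample point, $|\Phi^wB|$ equals zero or one. Thus $|v|_{\mathbf Y}\le C\ell$, while $|v(1)|\ge e^{t/2-o(t)}-C\ell$. Divide $v$ by $C\ell$. □

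The next lemma gives the converse bound. The auxiliary density in its proof is an endpoint version of the constrained equilibrium density for equispaced nodes [18]. We write it as a mixture of equilibrium densities, in the manner of [5].

**Lemma 7** *W.h.p., $\|v\|_\infty\le w^{\tau/2+o(1)}|v|_{\mathbf Y}$ for all $v\in\mathbb P_w$.*

*Proof* Use the coordinates above with $[a_-,a_+]=J$. Then $A\asymp\ell^{13}$. Fix $\vartheta\in(1/2,1)$.

*Step 1: an auxiliary density.* For $0\le x<A^2$, put $a^2=A^2-x$. The substitution $\xi'=A^2-u^2$ and an integration by parts give
$$\int_x^{A^2}\frac{g(\xi,\xi')}{\pi\sqrt{\xi'-x}}\,d\xi'=\frac2\pi\,\mathrm{p.v.}\!\int_{-a}^a\frac{\sqrt{a^2-u^2}}{z-u}\,du=2z-2\sqrt{(x-\xi)_+}.$$
Let $x_0=1/(4\vartheta^2)$, and integrate against the probability measure $\vartheta x^{-1/2}dx$ on $(0,x_0)$. We obtain
$$\int_0^{A^2}g(\xi,\xi')\mu(\xi')\,d\xi'=2z-U(\xi),\tag{14}$$
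where
$$\mu(\xi)=\vartheta\int_0^{\min(x_0,\xi)}\frac{dx}{\pi\sqrt{x(\xi-x)}},\qquad U(\xi)=2\vartheta\int_0^{x_0}\sqrt{(1-\xi/x)_+}\,dx.$$
Note that $0\le\mu\le\vartheta$ and $0\le U\le1/(2\vartheta)$.

*Step 2: selection of sample points.* Let $h=\lceil\sqrt t\rceil$. Divide $[0,A^2]$ into consecutive blocks of $t\mu$-mass $h$, followed by one block of smaller mass. The number of blocks is $\preceq1$.

A full block has length at least $h/(t\vartheta)$, so its expected number of sample points is at least $(1-o(1))h/\vartheta$. By Chernoff's bound, it contains fewer than $h$ points with probability at most $e^{-ch}$. Hence w.h.p. we can select exactly $h$ points from every full block. Denote the selected points by $y_j$, with coordinates $z_j,\xi_j$. Their number is $\preceq1$. On every interval, their counting measure differs from $t\mu\,d\xi$ by at most $2h$.

Put $\eta=(tA)^{-3}$. The expected number of pairs of sample points in $[s,1]$ at $\xi$-distance at most $\eta$ is $O(t^2A^2\eta)=o(1)$. By (13), w.h.p.
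$$g(\xi_i,\xi_j)\le T:=\log(4A^2/\eta)=O(\log\ell)\qquad(i\ne j).$$

Let $g_T=\min(g,T)$. The superlevel sets of $g(\xi,\cdot)$ are intervals, and $\int(g-g_T)\,d\xi'\le2\eta$ by (13). Integrating the discrepancy bound over the levels and using (14), we get, uniformly in $\xi\in[0,A^2]$,
$$\sum_jg_T(\xi,\xi_j)=t(2z-U(\xi))+O(hT+t\eta)=2tz-tU(\xi)+o(t).\tag{15}$$

*Step 3: interpolation.* Let $B_j(z)=\prod_{i\ne j}(z-z_i)/(z+z_i)$. On $[s,1]$,
$$\log|B_j|=-\sum_{i\ne j}g(\xi,\xi_i)\le T-\sum_ig_T(\xi,\xi_i).$$
At $y_j$, separation gives $\log|B_j|\ge-\sum_ig_T(\xi_j,\xi_i)$. Therefore (12) and (15) imply
$$|\Phi^wB_j|\le e^{t/(2\vartheta)+o(t)}\ \text{ on }[s,1],\qquad|\Phi^wB_j|\ge e^{-o(t)}\ \text{ at }y_j.\tag{16}$$

For $v\in\mathbb P_w$, the function $F=v\Phi^{-w}$ is analytic in $\operatorname{Re}z>0$ and bounded there by $\sup_J|v|$. Define
$$I(z)=\sum_j\frac{F(z_j)}{B_j(z_j)}B_j(z).$$
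By the second bound in (16), the moduli of its coefficients sum to at most $e^{o(t)}|v|_{\mathbf Y}$.

The bounded function $F-I$ vanishes at every $z_j$. Dividing by the full Blaschke product and applying the maximum principle gives
$$|F-I|\le\big(\sup_J|v|+e^{o(t)}|v|_{\mathbf Y}\big)|B_1|.$$
The first bound in (16) now yields
$$\sup_{[s,1]}|v|\le e^{t/(2\vartheta)+o(t)}\big(\sup_J|v|+|v|_{\mathbf Y}\big).$$
The same holds w.h.p. on $[-1,-s]$, by symmetry.

Insert the bound for $\sup_J|v|$ from Lemma 4(a). The resulting multiple of $\varepsilon\|v\|_\infty$ can be absorbed on the left. Since $\vartheta$ may be arbitrarily close to one, the lemma follows. □

We have $|v|_{\mathbf Y}\le\sqrt m\|v\|_{\mathbf Y}\le w\|v\|_{\mathbf Y}$. Lemmas 7 and 4(a), together with (9), therefore give w.h.p., for all $v\in\mathbb P_w$,
$$\varepsilon\|v\|_\infty\le w^{-1}\|v\|_{\mathbf Y},\qquad\|v\|_J\le(\sqrt2+w^{-1})\|v\|_{\mathbf Y},\tag{17}$$
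and
$$\|v\|\le(\sqrt2+w^{-1})\|v\|_{\mathbf Y}+w^{\tau/2-1+o(1)}|v|_{\mathbf Y}\le w^{\tau/2+o(1)}\|v\|_{\mathbf Y}.\tag{18}$$

### 4.2 A Dilation Estimate

The proof of Theorem 1 used the norm comparison (10) twice. To reach the exact threshold we can afford (18) only once. We achieve this by using orthogonality on $J$ instead of on $[-1,1]$. Write $u_s(y)=u(y/s)$ for $y\in J$.

**Lemma 8** *Fix $\sigma\in(0,1/2)$ and assume $\Sigma$ and (17). If $u\in\mathbb P_{w+1}$ satisfies $\|u\|_\infty\preceq\sqrt w$ and $\|u\|_{(\sigma)}\preceq1$, then*
$$|(u,v)_{\mathbf Y}-(u_s,v)_J|\preceq w^{-\sigma}\|v\|_{\mathbf Y}\qquad\text{for all }v\in\mathbb P_w.$$

*Proof* Split the difference as
$$(u,v)_{\mathbf Y,\Gamma_b}+\big[(u,v)_{\mathbf Y,J}-(u,v)_J\big]+(u-u_s,v)_J.$$
In modulus, the first term is $\preceq w^{-1/2}\|v\|_{\mathbf Y}$ by (9). The second is $\preceq w^{-\sigma}\|v\|_{\mathbf Y}$ by Lemma 4(b) and (17).

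The Markov and Bernstein inequalities give
$$|u'(y)|\le\|u\|_\infty\min\Big((w+1)^2,\frac{w+1}{\sqrt{1-y^2}}\Big),$$
so $\|u'\|\preceq w^{3/2}$. From $u(x)-u(sx)=\int_s^1xu'(ax)\,da$ and Minkowski's inequality,
$$\|u-u_s\|_J\le(1-s)\|u'\|\preceq w^{-1/2}.$$
With (17), this bounds the third term. □

### 4.3 Proof of Theorem 2

*Proof of (ii).* By (18), $H\le\sqrt2+o(1)+w^{\tau/2-1+o(1)}$ w.h.p. By Lemma 6 and (2), $H\ge w^{\tau/2-1-o(1)}$ w.h.p. Apply Proposition 1, noting that $1+2\sqrt2<4$.

*Upper bound in (i).* Fix $\sigma\in(0,1/2)$ and assume $\Sigma$, (17) and (18). For $b\in[-1,1]^m$, put $f(y)=\tilde b(sy)$ and $u=P_wf$. Then $u_s$ is the orthogonal projection of $\tilde b$ onto $\mathbb P_w$ in $L^2(J)$, and
$$\|u\|\le s^{-1/2}\|\tilde b\|\le1+o(1).$$
The Legendre projection has norm $O(\sqrt w)$ on $L^\infty$ [12], so $\|u\|_\infty\preceq\sqrt w$. Lemma 5 gives $\|u\|_{(\sigma)}\preceq1$.

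For $r=\Pi b-u$, the normal equations give
$$\|r\|_{\mathbf Y}^2=(b-\tilde b,r)_{\mathbf Y}+\big[(\tilde b,r)_{\mathbf Y,J}-(\tilde b,r)_J\big]+\big[(u_s,r)_J-(u,r)_{\mathbf Y}\big].$$
Apply Lemmas 4(c), 4(b) and 8 to the three terms, together with (17). This gives $\|r\|_{\mathbf Y}\preceq w^{-\sigma}$, uniformly in $b$. By (18) and Proposition 1,
$$2\le L(m,w)\le2+o(1)+w^{\tau/2-\sigma+o(1)}.$$
Taking $\sigma$ close to $1/2$ proves the claims for $\tau\le1$ and the upper bound for $\tau>1$.

*Lower bound in (i).* Let $\psi$ be the Legendre polynomial of degree $w+1$ with $\|\psi\|=1$ and $\psi(1)>0$. We use the following classical facts [20, Chaps. 4, 7, 8]. Its leading coefficient is $O(2^w)$. It satisfies $\|\psi\|_\infty=\sqrt{2w+3}$ and $\psi^2\le C(1-y^2)^{-1/2}$. For $1/w\le\theta\le\pi/2$,
$$\sqrt{\sin\theta}\,\psi(\cos\theta)=\frac2{\sqrt\pi}\cos\Big(\big(w+\tfrac32\big)\theta-\frac\pi4\Big)+O\Big(\frac1{w\theta}\Big).\tag{19}$$
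Comparison with the Chebyshev polynomial of degree $w+1$ shows that $\inf_{v\in\mathbb P_w}\|\psi-v\|_\infty\le C$. It therefore suffices to bound the residual $r=\psi-\Pi\psi$ from below.

Fix $\kappa\in(0,1)$ and take $\sigma=1/2-\kappa/4$. The polynomial $\psi$ satisfies the hypotheses of Lemma 8, and $\psi_s$ is orthogonal to $\mathbb P_w$ on $J$. Taking $v=\Pi\psi$ in that lemma gives, w.h.p.,
$$\|\Pi\psi\|_{\mathbf Y}^2\preceq w^{-1+\kappa/2}.\tag{20}$$

Let $\theta_0=w^{\kappa-1}$ and $E=\{\cos\theta:\theta_0\le\theta\le2\theta_0\}$. By (19), the variable $\|\psi\|_{\mathbf Y,E}^2$ has mean $\asymp\theta_0$. Its variance is at most $Cw\theta_0/m=o(\theta_0^2)$. In view of (20), w.h.p. $\|r\|_{\mathbf Y,E}^2\ge c\theta_0$. Since $1-y\le2\theta_0^2$ on $E$,
$$G:=\frac1m\sum_i\frac{r(Y_i)^2}{1-Y_i}\ge cw^{1-\kappa}.\tag{21}$$

We also have, w.h.p.,
$$Z:=\frac1m\sum_i\frac1{1-Y_i}\le\ell^2.\tag{22}$$
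Indeed, w.h.p. no sample point exceeds $1-w^{-3}$, and the contribution of the other points has expectation $O(\ell)$.

For $v\in\mathbb P_{w+1}$, the polynomial $(v-v(1))/(1-y)$ belongs to $\mathbb P_w$ and is discretely orthogonal to $r$. Hence
$$\Big(r,\frac v{1-y}\Big)_{\mathbf Y}=v(1)X,\qquad X:=\Big(r,\frac1{1-y}\Big)_{\mathbf Y}.$$
The choice $v=r$ gives $G=r(1)X$. For the polynomial $v$ of Lemma 6, the Cauchy–Schwarz inequality gives $|v(1)X|\le\sqrt{GZ}$. Using (21) and (22),
$$|r(1)|\ge|v(1)|\sqrt{G/Z}\ge w^{(\tau+1-\kappa)/2-o(1)}.$$
By (2), w.h.p.
$$L(m,w)\ge c\|r\|\ge\frac{c|r(1)|}{w+2}\ge w^{(\tau-1-\kappa)/2-o(1)}.$$
Since $\kappa$ is arbitrary, the proof is complete. □

**Remark 1** The analysis in [15] rests on $L\le1+\sqrt S$, where $S=\sup_{0\ne v\in\mathbb P_w}\|v\|^2/\|v\|_{\mathbf Y}^2$. This inequality cannot give a bounded constant in the regime of Theorem 2.

To see this, take $v$ from Lemma 6 at degree $n=\lfloor w/2\rfloor$ and multiply it by $F_n$ from (11). Since $\mathbb E\|F_n\|_{\mathbf Y}^2=O(w^{-2})$, w.h.p. $\|vF_n\|_{\mathbf Y}\le\ell/w$. On the other hand, $\|vF_n\|\ge|v(1)|/(w+1)$. Thus $S\ge w^{\tau/4-o(1)}$ w.h.p., even for $\tau<1$, where $L\to2$.

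## 5 Conclusions

For quasi-uniform densities on a cube of fixed dimension, the estimate (1) holds with fewer points than the quadratic rule prescribes. For tensor product and total degree spaces of large degree, we determined the required order in both $w$ and $\alpha$. Plain least squares attains this order, with a constant tending to its smallest possible value $2$.

For uniform points on an interval, least squares loses optimality at $m\sim w^2/\log w$. The discrete minimax fit remains optimal above $m\sim w^2/(2\log w)$, and no method does so below that threshold.

The constants in Theorem 1 are not explicit and depend on $d$. Sharpness is not claimed for sparse index sets such as hyperbolic crosses, where the conditions of [6] can be much weaker. We have not determined the exact threshold constants for $d\ge2$ or for nonuniform densities.

## References

1. B. Adcock and S. Brugiapaglia. Monte Carlo is a good sampling strategy for polynomial approximation in high dimensions. arXiv:2208.09045.
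2. B. Adcock, R. B. Platte, and A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. arXiv:1610.04769.
3. V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, and E. Kelman. Outlier robust multivariate polynomial regression. arXiv:2403.09465.
4. Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 7:345–356, 1973.
5. V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.*, 190:791–802, 1999.
6. A. Chkifa, A. Cohen, G. Migliorati, F. Nobile, and R. Tempone. Discrete least squares polynomial approximation with random evaluations – application to parametric and stochastic elliptic PDEs. *ESAIM Math. Model. Numer. Anal.*, 49:815–837, 2015.
7. A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.
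8. A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 3:181–203, 2017.
9. D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 23:970–983, 1992.
10. S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$. arXiv:1611.00267.
11. L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.
12. T. H. Gronwall. Über die Laplacesche Reihe. *Math. Ann.*, 74:213–270, 1913.
13. D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *Proc. FOCS*, 2017. arXiv:1708.03257.
14. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015(23):12991–13008.
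15. G. Migliorati, F. Nobile, E. von Schwerin, and R. Tempone. Analysis of discrete $L^2$ projection on polynomial spaces with random evaluations. *Found. Comput. Math.*, 14:419–456, 2014.
16. B. Muckenhoupt. Mean convergence of Jacobi series. *Proc. Amer. Math. Soc.*, 23:306–310, 1969.
17. R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 53:308–318, 2011.
18. E. A. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, 165:55–88, 2007.
19. E. M. Stein and G. Weiss. Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.*, 87:159–172, 1958.
20. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, fourth edition, 1975.
21. Z. Xu and X. Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221.
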